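\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\pone}{\mathcal{P}_1}
\newcommand{\ptwo}{\mathcal{P}_2}
\newcommand{\R}{\mathbb{R}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Discrete Voronoi Games and Nearest-Neighbour Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-round discrete Voronoi game $VG(k,1)$, a player $\pone$ opens $k$ facilities among $n$ users in Euclidean space. A player $\ptwo$ then opens one facility and takes the users that are strictly closer to it than to all facilities of $\pone$. Banik, De~Carufel, Maheshwari and Smid proved that, for $0<\alpha<1$, the first player can hold the second to $\alpha n$ users with $42/\alpha$ facilities in the plane and $420/\alpha$ facilities in three dimensions. This gave them approximately optimal strategies for $k>42$ and $k>420$, respectively. We give a short, self-contained proof of this theorem, with the constants $25$ and $196$. The strategy is one greedy scan of the users and takes $O(n^2)$ time and $O(n)$ space. Its analysis applies one elementary lemma twice: once to count the facilities of $\pone$, and once to count the users of $\ptwo$.
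\end{abstract}

\section{Introduction}

Competitive facility location, which goes back to Hotelling~\cite{hotelling}, asks where a firm should open its facilities when a rival will open some too. In a \emph{Voronoi game}, every customer goes to the nearest facility. Ahn et al.~\cite{ahn} and Cheong et al.~\cite{cheong} studied such games when the customers fill a region, and Banik, Bhattacharya and Das~\cite{line} when they form a finite set.

Banik, De~Carufel, Maheshwari and Smid~\cite{bdms} showed that, in two and three dimensions, $k$ well-placed facilities lose only an $O(1/k)$ fraction of a finite set of customers to a single new facility. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{Preliminaries and Related Work}

Throughout, $U$ is a set of $n\geq 1$ points of $\R^d$, called \emph{users}, and $|xy|$ is the Euclidean distance between $x$ and $y$. Running times refer to the real RAM, with $d$ fixed.

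\begin{definition}[The game $VG(k,1)$]
Player $\pone$ selects a non-empty set $F\subset\R^d$ of at most $k$ facilities. Knowing $F$, player $\ptwo$ selects a point $p\in\R^d\setminus F$. A user $u$ is \emph{served by $\ptwo$} if $|up|<|uf|$ for all $f\in F$, and by $\pone$ otherwise. The \emph{payoff} of a player is the number of users it serves.
\end{definition}

Requiring exactly $k$ facilities changes nothing, because additional facilities never hurt $\pone$. A placement is a \emph{$\rho$-factor approximation} if the payoff it guarantees to $\pone$ is at least $1/\rho$ times the largest payoff that $\pone$ can guarantee. The theorem that we reprove is the following.

\begin{theorem}[Banik, De Carufel, Maheshwari and Smid~\cite{bdms}]
\label{thm:bdms}
Let $d\in\{2,3\}$, and let $c_2=42$ and $c_3=420$. For every $0<\alpha<1$, player $\pone$ has a placement of at most $c_d/\alpha$ facilities against which $\ptwo$ serves at most $\alpha n$ users. For every $k>c_d$, a $\frac{2k-1}{2(k-c_d)}$-factor approximation for $VG(k,1)$ can be computed in polynomial time.
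\end{theorem}

The proof in~\cite{bdms} first shows, with six sectors, that a large payoff for $\ptwo$ yields a disk with many users and no facility. It then builds a weak $\epsilon$-net for all disks, that is, a set meeting every disk with at least $\epsilon n$ users. To do so, it repeatedly removes a smallest such disk, and shows by a case analysis that seven points pierce all such disks that meet it. In $\R^3$ it also needs a covering of the sphere by $20$ caps, taken from the literature, and a second piercing construction. The running time is $O(n^2)$ expected or $O(n^2+kn\log n)$ deterministic in the plane, and $O(kn\log n+(n^3/k)\log^2(n/k))$ in $\R^3$.

The same paper has a second strategy, which is better for small $k$. Its guarantee follows at once from the convexity of Voronoi cells and a theorem of Mustafa and Ray~\cite{mr} on weak nets for convex sets. We do not reprove that bound; see~\cite{dbvw,three} for improvements of it in the plane.

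Two other routes to an $O(1/k)$ bound are known. De Berg and van Wordragen~\cite{dbvw} hold $\ptwo$ to $20\frac58\cdot\frac nk+6$ users in the plane, using a compressed quadtree and a detailed analysis of its cells. The other route is through social choice. For arbitrary rankings of finitely many candidates, there is a committee of at most $k$ candidates such that at most a $c/k$ fraction of the voters prefer any given outsider to all of its members. Jiang, Munagala and Wang~\cite{jmw} obtained $c=16$, Charikar et al.~\cite{six} obtained $c\approx9.82$, and the method of Song, Nguyen and Lin~\cite{snl} gives $c\approx4.91$; see the exposition~\cite{crw}. Taking finer and finer grids as candidates gives the existence part of Theorem~\ref{thm:bdms}. These proofs obtain a lottery from the minimax theorem or from Kakutani's theorem, use it to give each voter a threshold, meet most of the thresholds by random sampling, and recurse on the remaining voters.

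Both routes give better constants than ours; what we gain is a shorter and more elementary argument. We also give each user a threshold, but it is just the distance to its $m$-th nearest neighbour, and a single scan meets all the thresholds. No piercing construction, equilibrium, sampling or recursion is needed, nor is general position.

The two ingredients are known separately. Lemma~\ref{lem:balls} is the bound on the ply of a neighbourhood system due to Teng~\cite{teng} and Miller, Teng, Thurston and Vavasis~\cite{mttv}. It is a close relative of Stone's cone lemma~\cite{stone} and of the six-sector lemma of~\cite{bdms}, and we prove it in full. Scanning points by increasing nearest-neighbour radius comes from the density nets of Chan, Dinitz and Gupta~\cite{cdg} and the fair facility placement of Jung, Kannan and Lutz~\cite{jkl}. In any metric space, their results give each point a facility within \emph{twice} its radius, whereas our argument needs one within the radius itself. Our contribution is to observe that Lemma~\ref{lem:balls} bounds both the number of facilities that this requires and the payoff of $\ptwo$.

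Section~\ref{sec:main} contains the proof and its consequences in the plane. Section~\ref{sec:3D} evaluates the constant in three dimensions. Section~\ref{sec:conclusion} lists some open questions.

\section{A Greedy Solution for $VG(k,1)$}
\label{sec:main}

Let $\tau=\tau_d$ be the largest number of rays from one point of $\R^d$ whose pairwise angles all exceed $\frac13\pi$. This number is finite because the unit sphere is compact. In the plane, the angles between consecutive rays add up to $2\pi$, so $\tau_2=5$.

\subsection{The Strategy and Its Analysis}

We begin with the only geometric fact that we need. Balls of radius zero are allowed: the closed one is a point and the open one is empty.

\begin{lemma}
\label{lem:balls}
Let $X\subset\R^d$ be finite, and for each $x\in X$ let $B_x$ be an open or closed ball centered at $x$. If each of these balls contains at most $t$ points of $X$, then each point $p\in\R^d$ lies in at most $\tau t$ of them.
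\end{lemma}

\begin{proof}
Let $Y=\{x\in X: p\in B_x\}$. As long as $Y$ is non-empty, pick a point $x\in Y$ farthest from $p$, and delete from $Y$ all points that lie in $B_x$. Each step deletes at most $t$ points, including $x$ itself.

If $y$ is picked after $x$, then $B_x$ contains $p$ but not $y$, so
\[
|xy|>|xp|\geq|yp|>0 .
\]
Thus $xy$ is strictly the longest side of the possibly degenerate triangle $xpy$, and $\angle xpy>\frac13\pi$. Hence there are at most $\tau$ steps.
\end{proof}

Two applications of this lemma give the following theorem.

\begin{theorem}
\label{thm:main}
Let $U$ be a set of $n$ users in $\R^d$ and let $k\geq\tau$ be an integer. There is a placement $F\subseteq U$ of at most $k$ facilities against which $\ptwo$ serves at most $\frac{\tau^2}{k+1}n$ users. It can be computed deterministically in $O(n^2)$ time and $O(n)$ space.
\end{theorem}

\begin{proof}
Let $m=\lfloor\tau n/(k+1)\rfloor$, so that $m<n$. For each user $u$, let $B_u$ be the smallest closed ball centered at $u$ that contains more than $m$ users, counting $u$. The interior of $B_u$ contains at most $m$ users. Player $\pone$ constructs $F$ as follows.
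\begin{quote}
Scan the users in order of non-decreasing radius of $B_u$, and open a facility at $u$ if $B_u$ does not yet contain one.
\end{quote}

\emph{The number of facilities.} Suppose that $f$ is opened before $g$. Then $f\notin B_g$, and since the radius of $B_f$ is at most that of $B_g$, also $g\notin B_f$. So each ball $B_f$ with $f\in F$ contains just one point of $F$. By Lemma~\ref{lem:balls} with $X=F$ and $t=1$, each user lies in at most $\tau$ of these balls. Each of them contains at least $m+1$ users, and therefore
\[
|F|\leq\frac{\tau n}{m+1}<k+1 .
\]

\emph{The payoff of $\ptwo$.} After the scan, every ball $B_u$ contains a facility. So if $\ptwo$ serves $u$ from the point $p$, then $p$ lies in the interior of $B_u$. By Lemma~\ref{lem:balls} for these interiors, with $X=U$ and $t=m$, the number of such users is at most
\[
\tau m\leq\frac{\tau^2}{k+1}\,n .
\]

\emph{The running time.} The radius of $B_u$ is the $(m+1)$-th smallest of the $n$ distances from $u$ to the users, and selection~\cite{select} finds it in $O(n)$ time. We store only the radii and sort them. The scan then compares each user with at most $n$ facilities.
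\end{proof}

In the language of $\epsilon$-nets, $F$ meets every ball that contains more than $m$ users \emph{and is centered at a user}. The game does not require a net for the other balls, and this is why the piercing construction of~\cite{bdms} can be dropped.

\subsection{Bounds for $VG(k,1)$ in the Plane, Where $k\geq25$}

For $d=2$ we have $\tau^2=25$, which gives the planar case of Theorem~\ref{thm:bdms} in a stronger form.

\begin{corollary}
\label{cor:2D}
Let $U$ be a set of $n$ users in $\R^2$.
\begin{enumerate}
\item For every $0<\alpha<1$, player $\pone$ has a placement of at most $25/\alpha$ facilities against which $\ptwo$ serves fewer than $\alpha n$ users.
\item For every $k\geq25$, a $\frac{k+1}{k-24}$-factor approximation for $VG(k,1)$ can be computed in $O(n^2)$ time and $O(n)$ space. For $k>42$, this factor is less than $\frac{2k-1}{2(k-42)}$.
\end{enumerate}
\end{corollary}

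\begin{proof}
For the first claim, apply Theorem~\ref{thm:main} with $k=\lfloor25/\alpha\rfloor$, so that $25/(k+1)<\alpha$. For the second, the placement of Theorem~\ref{thm:main} ensures that
\[
\text{payoff of $\pone$}\geq\frac{k-24}{k+1}\,n ,
\]
while no placement earns more than $n$. Finally, for $k>42$,
\[
\frac{k+1}{k-24}=1+\frac{25}{k-24}<1+\frac{41.5}{k-42}=\frac{2k-1}{2(k-42)} . \qedhere
\]
\end{proof}

\section{The Game in $3$ Dimensions}
\label{sec:3D}

Theorem~\ref{thm:main} holds in every dimension, so it only remains to bound $\tau_3$.

\begin{lemma}
\label{lem:caps}
We have $\tau_3\leq14$.
\end{lemma}

\begin{proof}
Consider rays from the origin whose pairwise angles exceed $\frac13\pi$. The caps of angular radius $\frac16\pi$ around them on the unit sphere are pairwise disjoint, and each has area $2\pi(1-\cos\frac\pi6)=(2-\sqrt3)\pi$. Their number is therefore at most $4/(2-\sqrt3)=8+\sqrt{48}<15$.
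\end{proof}

The next corollary completes the proof of Theorem~\ref{thm:bdms}.

\begin{corollary}
\label{cor:3D}
Let $U$ be a set of $n$ users in $\R^3$.
\begin{enumerate}
\item For every $0<\alpha<1$, player $\pone$ has a placement of at most $196/\alpha$ facilities against which $\ptwo$ serves fewer than $\alpha n$ users.
\item For every $k\geq196$, a $\frac{k+1}{k-195}$-factor approximation for $VG(k,1)$ can be computed in $O(n^2)$ time and $O(n)$ space. For $k>420$, this factor is less than $\frac{2k-1}{2(k-420)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:caps}, for $k\geq196$ the greedy placement leaves $\ptwo$ at most $\frac{196}{k+1}n$ users. Taking $k=\lfloor196/\alpha\rfloor$ gives the first claim. The second follows because $\pone$ keeps at least $\frac{k-195}{k+1}n$ of the $n$ users and, for $k>420$,
\[
\frac{k+1}{k-195}=1+\frac{196}{k-195}<1+\frac{419.5}{k-420}=\frac{2k-1}{2(k-420)} . \qedhere
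\]
\end{proof}

Sch\"utte and van der Waerden~\cite{kissing} proved that at most $12$ rays from a point of $\R^3$ can have pairwise angles of at least $\frac13\pi$. Quoting their theorem in place of Lemma~\ref{lem:caps} lowers $196$ to $144$.

\section{Conclusion}
\label{sec:conclusion}

Theorem~\ref{thm:bdms} follows from one scan of the users and one lemma about balls, with the same proof in two and three dimensions. Table~\ref{tab:summary} compares the resulting bounds with the original ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{Facilities holding $\ptwo$ to $\alpha n$} & \multicolumn{2}{c}{Approximation factor}\\
$d$ & \cite{bdms} & This paper & \cite{bdms} & This paper\\\hline
$2$ & $42/\alpha$ & $25/\alpha$ & $\frac{2k-1}{2(k-42)}$, $k>42$ & $\frac{k+1}{k-24}$, $k\geq25$\\
$3$ & $420/\alpha$ & $196/\alpha$ & $\frac{2k-1}{2(k-420)}$, $k>420$ & $\frac{k+1}{k-195}$, $k\geq196$
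\end{tabular}
\caption{Theorem~\ref{thm:bdms} compared with Corollaries~\ref{cor:2D} and~\ref{cor:3D}.\label{tab:summary}}
\end{table}

Some questions remain. Each application of Lemma~\ref{lem:balls} costs a factor of $\tau$. Can both losses occur on the same set of users, or is the greedy placement better than our analysis shows? The number $\tau_d$ grows exponentially with $d$, whereas the bounds from social choice do not depend on $d$. Is there a scan that achieves a constant independent of the dimension? Finally, Theorem~\ref{thm:main} gives no information when $k<\tau^2$. Does an equally short argument match the bounds known for small $k$?

\end{document}
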